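\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\LARGE\bf The exact sample complexity of learning the maximum, and where ZFC stops deciding it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the cardinality of the domain determines the exact sample complexity of learning the maximum (EMX) over finite sets. On a domain of size $\aleph_k$ it does, for all accuracies $\eps$ and confidences $\delta$, if and only if $k\le 3$. The sample complexity is then the least $m$ with $\Pr(\mathrm{Bin}(m,\eps)\le k)\le\delta$. For general $k$, ZFC proves this formula when $\eps<4/(k+2)$, and this range is optimal up to a constant factor. For fixed $\eps,\delta$ and large $k$, there are two models of $2^{\aleph_0}=\aleph_k$ in which the sample complexities on $[0,1]$ differ by a constant fraction; for small $\eps$ the largest possible fraction is $e^{-\Theta(1/\eps)}$. The independence persists under an a-priori bound on the size of the supports.
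\end{abstract}

\section{Introduction}

The undecidable learning problem of \cite{BD} is easy to state: given independent observations from an unknown discrete probability on a set $\mathcal X$, output a finite set which, with probability at least $1-\delta$, misses a mass of at most $\eps$. This is possible with a bounded number of observations exactly when $|\mathcal X|<\aleph_\omega$. On a domain of size $\aleph_k$, \cite{BD} obtains expected error $(k+1)/(m+1)$ from $m$ observations, and determines the sample complexity for $\eps=\delta=1/3$ up to a constant factor. The undecidability for $\mathcal X=[0,1]$ comes from not knowing the size of the continuum. The recent independence result of \cite{BMM} also compares models with different continua.

In \cite{Ga} attention is moved from bounds to the \emph{exact} sample complexity, which on a finite domain is computed by the Tarski-Seidenberg Theorem. That paper also states that a bound on the size of the supports makes the sample complexity of EMX decidable. This suggests a question. Suppose we are told the cardinality of the domain, and perhaps also a bound on the supports. Is the exact sample complexity then determined, and what is it?

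We find that up to $\aleph_3$ it is given by the binomial formula used since \cite{Wi} to choose sample sizes for tolerance regions. The formula remains provable on $\aleph_k$ for $\eps$ below a threshold of order $1/k$. Above the threshold it is independent of ZFC, even given $2^{\aleph_0}=\aleph_k$. For fixed $\eps$ and $\delta$ the discrepancy between models grows linearly with $k$. Bounding the supports does not remove the independence, so the statement of \cite{Ga} about EMX has to be restricted to a known finite domain.

Several ingredients are classical. Our upper bound is the compression scheme of \cite{BD}, which \cite{Ha} traces to Kuratowski, analysed as a sequence of statistically equivalent blocks \cite{Tu,Fr,Ke}. The lower bound uses free configurations for set mappings. It combines the arguments of \cite{GW,AP} with the end-homogeneity method of Erd\H os and Rado, and is in the spirit of the theorems of Hajnal and M\'at\'e on pairs and of Hajnal on triples \cite[\S46]{EHMR}.

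That something changes at four was discovered in \cite{KS}: consistently, a set mapping on the quadruples of $\omega_k$ has no large finite free set. Our forcing follows the pattern of theirs, and Theorem \ref{indep}(i) can also be derived from their result. Their bounds, however, are iterated Ramsey numbers, and they bear on learning only for $\eps$ and $\delta$ very close to $1$. To reach all $\eps$ and $\delta$ we force a compression scheme in which the role of each retained point is certified by a single further point. We then show that two of its $k+1$ roles can always be made to coincide by deleting a mass $O(1/k)$.

A related topic is the forcing of lattices of size $\aleph_k$ with finite principal ideals and at most $k+1$ lower covers \cite{We,No}. Our schemes have a similar flavour; the certificates are the additional feature we need.

\section{The binomial formula and sample complexity}\label{main}

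Let $\mathcal X$ be a set and $\eps,\delta\in(0,1)$. An $m$-learner is a map $G$ from $\mathcal X^m$ to the finite subsets of $\mathcal X$. For a countably supported probability $P$, finite sets have mass arbitrarily close to $1$, so the EMX error of $G$ is
\[
V=P\big(\mathcal X\setminus G(x_1,\dots,x_m)\big).
\]
The {\bf sample complexity} $m_{\mathcal X}(\eps,\delta)$ is the least $m$ for which some $m$-learner has $P^m(V>\eps)\le\delta$ for all such $P$. We write $m^{(N)}_{\mathcal X}(\eps,\delta)$ when only probabilities with at most $N$ atoms are considered. Both quantities are nondecreasing in $|\mathcal X|$, and a learner can always ignore extra observations. Put
\[
B_k(m,\eps)=\sum_{i\le k}\binom mi\eps^i(1-\eps)^{m-i},\qquad
w_k(\eps,\delta)=\min\{m:B_k(m,\eps)\le\delta\}.
\]
Always $w_k\ge k+1$. By the law of large numbers, $w_k\sim k/\eps$ as $k\to\infty$ with $\eps,\delta$ fixed.

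\begin{theorem}\label{exact}
Let $|\mathcal X|=\aleph_k$, with $k<\omega$.
\begin{enumerate}
\item[(i)] $m_{\mathcal X}(\eps,\delta)\le w_k(\eps,\delta)$.
\item[(ii)] Equality holds if $\eps\lceil (k+1)/2\rceil<2$. This covers every $\eps$ when $k\le3$, and $\eps<4/(k+2)$ for every $k$.
\item[(iii)] Equality holds for all $\eps,\delta$ under GCH, and in every extension of a model of GCH by random reals.
\end{enumerate}
In cases (ii) and (iii), $m^{(N)}_{\mathcal X}(\eps,\delta)=w_k(\eps,\delta)$ for all $N\ge N_0(k,\eps,\delta)$.
\end{theorem}

\begin{proof}
(i) Let $u_{j:m}$ be the $j$-th smallest of $m$ independent uniform variables on $(0,1)$, with $u_{0:m}=0$. Then $\Pr(u_{k+1:m}>\eps)=B_k(m,\eps)$. We show by induction on $k\ge-1$ that, if $|\mathcal X|\le\aleph_k$ and $m\ge k+1$, some symmetric $m$-learner has error stochastically dominated by $u_{k+1:m}$ for every $P$. The case $k=-1$ stands for finite $\mathcal X$, and there we output $\mathcal X$.

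For $k\ge0$ assume $\mathcal X\subseteq\omega_k$. The learner finds the largest observation $z$ and removes one copy of it. To the rest it applies the $(m-1)$-learner given by induction for $\{x\in\mathcal X:x\le z\}$.

Write the observations as $\varphi(u_1),\dots,\varphi(u_m)$, where the $u_i$ are uniform and $\varphi$ takes the value $x$ on the interval $(P\{y:y>x\},P\{y:y\ge x\})$. The map $\varphi$ is defined almost everywhere and is nonincreasing, so $z=\varphi(u)$ for $u=\min u_i$. Given $u$, the other observations are independent with the law $P'$ of $\varphi$ on $(u,1)$. Since $P\ge(1-u)P'$, we have $V\le u+(1-u)V'$, where $V'$ is the error under $P'$. By induction $V'$ is dominated by $u_{k:m-1}$, taken independent of $u$. Finally, $u+(1-u)u_{k:m-1}$ has the law of $u_{k+1:m}$.

(ii), (iii) Take $\mathcal X=\omega_k$. A \emph{pattern} consists of a finite set $I$, linear orders $\prec_1,\dots,\prec_q$ on $I$, and positive integers $a_1,\dots,a_q$. A set $S\subseteq I$ \emph{exposes} $i\in I\setminus S$ if, for some $t$, fewer than $a_t$ elements of $S$ precede $i$ in $\prec_t$. We use patterns with $\sum a_t=k+1$. In case (ii) we take $q=\lceil(k+1)/2\rceil$ and all $a_t\le2$; in case (iii) we take $q=1$.

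Given an $m$-learner $G$, let $f(A)$ be the union of its outputs on $A^m$, for finite $A$. Theorem \ref{free} below provides distinct points $x_i$, $i\in I$, such that
\begin{equation}\label{real}
x_i\notin f(\{x_j:j\in S\})\quad\text{whenever $S$ exposes $i$.}
\end{equation}
If $P$ is uniform on these points, the error is at least the fraction of $I$ exposed by the set of sampled indices. It remains to choose the orders.

Cut a circle of length $1$ into equal arcs $J_1,\dots,J_q$, with indices modulo $q$. If $q\ge2$, let path $t$ cross $J_t$ clockwise and then cross $J_{t+1}$ counterclockwise, starting from its far end. If $q=1$, the only path goes once around the circle. Each path has length $\ell=\min(1,2/q)>\eps$. Let $N$ be a multiple of $q$ such that
\[
\eps':=\eps+(k+2)/N<\ell,
\]
and let $I$ be a partition of the circle into $N$ equal cells refining the arcs. The order $\prec_t$ lists the cells along path $t$, followed by all other cells. We sample from $I$ by dropping $m$ uniform points on the circle.

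Walk at unit speed along path $1$ until $a_1$ sample points have been hit, then along path $2$ until $a_2$ more have been hit, and so on. Stop at the $(k+1)$-st hit or at time $\eps'$, whichever comes first. No path is exhausted, as $\eps'<\ell$. Nor is any ground covered twice. Indeed, an arc $J_{t+1}$ is used only by paths $t$ and $t+1$, from opposite ends. If they met, all of $J_t\cup J_{t+1}$ would have been explored, which takes time $2/q$.

Thus the walk always explores new ground, along a route determined by its past. Up to the moment it stops, its hitting times are therefore distributed as $u_{1:m},u_{2:m},\dots$. With probability $B_k(m,\eps')$ it reaches time $\eps'$ with at most $k$ hits. In that event, discard the cells containing a hit and the cell where the walk ends. Every other visited cell was crossed entirely, without a hit, by a path $t$ which had had fewer than $a_t$ hits. Such a cell is exposed, so the error is at least $\eps'-(k+1)/N>\eps$. Hence, for every $m$-learner there is a $P$ with $N$ atoms such that
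\begin{equation}\label{lower}
P^m(V>\eps)\ge B_k\Big(m,\eps+\frac{k+2}N\Big).
\end{equation}
For $m=w_k(\eps,\delta)-1$ and $N$ large, the right side exceeds $\delta$.
\end{proof}

\begin{example}
For $\eps=\delta=1/3$, the sample complexities on $\aleph_0,\aleph_1,\aleph_2,\aleph_3$ are $3,7,10,13$. In particular, CH is equivalent to $m_{[0,1]}(1/3,1/3)=7$.
\end{example}

Adding $\aleph_k$ random reals to a model of GCH, for $k\ge1$, gives $2^{\aleph_0}=\aleph_k$ and $m_{[0,1]}=w_k$. Our second result is that the same continuum is compatible with a smaller sample complexity. It is proved in Sections \ref{forcing} and \ref{size}.

\begin{theorem}\label{indep}
For each $k\ge4$, every model of GCH has a cardinal preserving extension in which $2^{\aleph_0}=\aleph_k$ and the following hold.
\begin{enumerate}
\item[(i)] There are rational $\eps,\delta$ with $m_{[0,1]}(\eps,\delta)\le4<w_k(\eps,\delta)$.
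\item[(ii)] For every $\eps>2^{18}/(k+1)$ there is a rational $\delta$ with $m_{[0,1]}(\eps,\delta)\le k<w_k(\eps,\delta)$.
\item[(iii)] For all $\eps,\delta$, if $k\ge k_0(\eps,\delta)$ then
\[
m_{[0,1]}(\eps,\delta)\le\big(1-e^{-C/\eps}\big)\,k/\eps .
\]
\end{enumerate}
Here $C$ is an absolute constant, and $k_0$ depends only on $\eps$ and $\delta$.
\end{theorem}

\section{Existence of free configurations}

We now supply the points used in \eqref{real}. When all $a_t=1$, part (a) below is \cite[Theorem 4.1]{AP}, and when $q=1$ and $a_1=2$ it is \cite[Corollary 6.2]{AP}.

\begin{theorem}\label{free}
Consider a pattern with $\sum a_t=k+1$, and let $f$ map finite subsets of $\omega_k$ to finite subsets of $\omega_k$. Distinct points satisfying \eqref{real} exist in each of these cases:
\begin{enumerate}
\item[(a)] all $a_t\le2$;
\item[(b)] $q=1$, and the universe satisfies GCH or is a random real extension of a model of GCH.
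\end{enumerate}
\end{theorem}

\begin{proof}
(a) We prove a stronger statement by induction on $q$. Let $\lambda$ be an infinite cardinal and $a=\sum a_t$. Let $A_i$, $i\in I$, be disjoint sets of size $\lambda^{+(a-1)}$, and let $f$ map finite subsets of $\bigcup A_i$ to sets of size less than $\lambda$. Then \eqref{real} can be achieved with $x_i\in A_i$. Enlarging $f$, we may assume it is monotone.

Let $q=1$. Number $I$ as $1,\dots,N$ in the reverse of $\prec_1$, and write $x_{<i}$ for the points with index below $i$. If $a=1$, choose successively $x_i\in A_i\setminus f(x_{<i})$. If $a=2$, put
\[
D(x_1,\dots,x_{j-1})=\{x\in A_j:\ x_i\notin f(x_{<i}\cup\{x\})\text{ for all }i<j\}.
\]
Closing off in $\omega$ steps gives a set $M$ of size $\lambda$ with the following property: for arguments in $M$, the set $D$ is contained in $M$ if $|D|\le\lambda$, and meets $M$ in $\lambda$ points otherwise. Pick $y_i\in A_i\setminus M$, and choose successively
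\[
x_j\in \big(M\cap D(x_1,\dots,x_{j-1})\big)\setminus f(x_{<j}\cup\{y_1,\dots,y_N\}).
\]
This is possible because the earlier choices put $y_j$ in $D\setminus M$, whence $|D\cap M|=\lambda$. A set exposing $i$ has at most one element larger than $i$, so \eqref{real} holds.

Let $q>1$. Split each $A_i$ into $\lambda^{+(a-1)}$ blocks of size $\lambda^{+(a_q-1)}$. For a finite family $\sigma$ of blocks, let $f^*(\sigma)$ consist of the blocks meeting $f(S)$ for some finite $S\subseteq\bigcup\sigma$. Then $|f^*(\sigma)|<\lambda^{+a_q}$. Apply the induction hypothesis to $f^*$, the cardinal $\lambda^{+a_q}$ and the first $q-1$ orders. It selects a block in each $A_i$ so that any points taken from these blocks satisfy the requirements for those orders. The case $q=1$, applied inside the selected blocks, takes care of $\prec_q$.

(b) It suffices to find, for each $N$, points $x_1<\dots<x_N$ such that $x_i\notin f(S)$ whenever $S\subseteq\{x_j:j\ne i\}$ has at most $k$ elements above $x_i$. Assume GCH and use induction on $k$, the case $k=0$ being clear. Let $\kappa=\aleph_{k-1}$. The \emph{type} of $u$ over $D\subseteq\omega_k$ is the set of pairs $(x,S)$ with $x\in D$, $S\subseteq D$ finite and $x\in f(S\cup\{u\})$.

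By GCH, an ordinal below $\omega_k$ has at most $\kappa$ subsets $D$ of size less than $\kappa$, and there are at most $\kappa$ types over each. Closing off in $\kappa$ steps gives $y<\omega_k$ of cofinality $\kappa$ such that, over each such $D\subseteq y$, every type is either realized only below $y$ or realized cofinally in $y$. The type of $y$ itself must be of the second kind. So there is an increasing sequence $u_\alpha<y$, $\alpha<\kappa$, in which $u_\alpha$ has the same type as $y$ over its predecessors.

Apply the induction hypothesis on $\{u_\alpha:\alpha<\kappa\}$ to the trace of $g(S)=f(S)\cup f(S\cup\{y\})$, obtaining $x_1<\dots<x_N$. Let $S$ be as above. If it has no element above $x_i$, then $x_i\notin g(S)$. Otherwise let $S'=S\setminus\{\max S\}$. Then $x_i\notin f(S'\cup\{y\})$, and equality of types gives $x_i\notin f(S)$.

Finally, force with a measure algebra, with measure $\nu$. Let $p$ be a condition and $\dot f$ a name for $f$. By countable additivity there is a finite valued $g$ in the ground model such that, for every $S$, the event $\dot f(S)\not\subseteq g(S)$ has measure less than $2^{-N}\nu(p)$. Take $x_1,\dots,x_N$ for $g$, and remove from $p$ the $2^N$ events with $S\subseteq\{x_1,\dots,x_N\}$. What remains has positive measure and forces these points to work for $\dot f$.
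\end{proof}

\section{Compression schemes with anchors by forcing}\label{forcing}

A {\bf $d$-selector} on $\mathcal X$ consists of maps $z_1,\dots,z_d$, each choosing a point $z_j(U)\in U$ from every nonempty finite $U\subseteq\mathcal X$. With $Z(U)=\{z_1(U),\dots,z_d(U)\}$ and $Z(\emptyset)=\emptyset$, we require:
\begin{enumerate}
\item[(S1)] $Z(U)\cap W\subseteq Z(W)$ whenever $W\subseteq U$;
\item[(S2)] for all $U$ and $j$ there is an \emph{anchor} $y\in Z(U)$ such that $z_j(W)=z_j(U)$ whenever $\{z_j(U),y\}\subseteq W\subseteq U$.
\end{enumerate}
For the standard facts on forcing used below, see \cite{Ku}.

\begin{theorem}\label{sel}
For $k\ge1$, every model of GCH has a cardinal preserving extension in which $2^{\aleph_0}=\aleph_k$ and $\omega_k$ carries a $(k+1)$-selector whose map $Z$ is finite-to-one.
\end{theorem}

\begin{proof}
Suppose that $\tau$ is regular, $\tau^{<\tau}=\tau$, and we have a $j$-selector on $\omega_k$ for which the fibres of $Z$ have size at most $\tau$. We add one more map so that the fibres have size less than $\tau$.

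A condition is a pair $(s,z)$, where $s\subseteq\omega_k$ has size less than $\tau$ and $(z_1,\dots,z_j,z)$ is a $(j+1)$-selector on $s$. Write $Z^+(U)=Z(U)\cup\{z(U)\}$. A condition $(s',z')$ extends $(s,z)$ if $s\subseteq s'$, $z\subseteq z'$, and
\begin{equation}\label{promise}
Z^+(U)\subseteq s\ \Longrightarrow\ U\subseteq s\qquad\text{for all finite }U\subseteq s'.
\end{equation}
This relation is transitive, and the union of a descending chain of length less than $\tau$ is a lower bound for it. Any point $w\notin s$ can be added by setting $z(U)=w$ whenever $w\in U$, with $w$ as its own anchor. A generic filter therefore yields a $(j+1)$-selector on $\omega_k$. If $(s,z)$ is in the filter and $K\subseteq s$, then by \eqref{promise} the fibre over $K$ consists of finite subsets of $s$. So all fibres have size less than $\tau$.

We check the $\tau^+$-chain condition. Given $\tau^+$ conditions, we may assume that their domains are $a\cup b_\xi$, with $a$ and the $b_\xi$ pairwise disjoint, and that they agree on subsets of $a$. For $|A|<\tau$, the set $F(A)=\bigcup\{U:Z(U)\subseteq A\}$ has size at most $\tau$. Choose $b=b_\xi$ disjoint from $F(a)$, and then $b'=b_\eta$, with $\eta\neq\xi$, disjoint from $F(a\cup b)$. For finite $U$ this gives:
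\begin{enumerate}
\item[(A)] if $U\subseteq a\cup b$ meets $b$, then $Z(U)$ meets $b$;
\item[(B)] if $U\subseteq a\cup b\cup b'$ meets $b'$, then $Z(U)$ meets $b'$.
\end{enumerate}

There is a linear order on $b$ such that, for every finite $W\subseteq a\cup b$ meeting $b$, the largest point of $W\cap b$ belongs to $Z(W)$. By compactness it suffices to find one after replacing $a,b$ by finite subsets $a_0,b_0$. By (A), pick a point of $b_0\cap Z(a_0\cup b_0)$, declare it the largest, remove it from $b_0$, and repeat. Property (S1) shows that this order works.

Now extend both conditions to $a\cup b\cup b'$: if $U$ meets both $b$ and $b'$, let $z(U)$ be the largest point $x$ of $U\cap b$. By (B) there is a point in $Z(U)\cap b'$, and it is an anchor. For (S1), let $x\in W\subseteq U$. If $W$ meets $b'$, then $z(W)=x$. Otherwise $x\in Z(W)$ by the choice of the order. So we have a condition. It satisfies \eqref{promise} over $a\cup b$ by (B). It satisfies \eqref{promise} over $a\cup b'$ because $Z^+(U)$ meets $b$ whenever $U$ does, either by (A) or by the definition of $z$. The two conditions are thus compatible.

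Start now from GCH and the $1$-selector $z_1=\max$, whose fibres have size at most $\aleph_{k-1}$. Force successively with $\tau=\aleph_{k-1},\dots,\aleph_0$. Each step preserves cardinals and adds no sequences of length less than $\tau$, so the cardinal arithmetic needed at later steps survives. At the end add $\aleph_k$ Cohen reals, which does not affect the selector. Before the step $\tau=\aleph_0$ we still have $\aleph_k^{\aleph_0}=\aleph_k$, and what follows is a ccc forcing of size $\aleph_k$. Hence $2^{\aleph_0}=\aleph_k$.
\end{proof}

\section{Size of the undecidable part}\label{size}

Fix a $d$-selector. For finite sets $H\subseteq U$, write $i\sim j$ if $z_i(W)=z_j(W)$ for all nonempty $W$ with $H\subseteq W\subseteq U$. Let $r(H,U)$ be the number of classes of $\sim$. Then $|Z(W)|\le r(H,U)$ for all such $W$. Enlarging $H$ or shrinking $U$ can only merge classes.

\begin{lemma}\label{collide}
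Let $d>8$, $|H|\le d/8$ and $r(H,U)\ge d/2$, and let $\mu$ be a measure on $U$ of total mass at most $1$. There are $i\not\sim j$ and $R\subseteq U\setminus H$, with $R\ne U$, such that
\[
\mu(R)\le2^{18}/d\qquad\text{and}\qquad z_i(U\setminus R)=z_j(U\setminus R).
\]
\end{lemma}

\begin{proof}
If $|Z(U)|<r(H,U)$, take $R=\emptyset$. So we may assume that
\begin{equation}\label{nogrow}
|Z(W)|\le|Z(U)|\qquad\text{for }H\subseteq W\subseteq U.
\end{equation}
Let $\theta=1/16$ and fix $x_0\in U$. Form a random set $Q\subseteq U$ by including the points independently with probabilities $q_x$, where $q_x=1$ on $H\cup\{x_0\}$ and elsewhere
\[
q_x=\min\{1,\ \theta d\mu(x)+\theta\,\mathbf 1_{Z(U)}(x)\}.
\]
Then $\E|Q|\le d/4+1$. Also, $\mu(x)\le q_x/(\theta d)$ whenever $q_x<1$.

Fix $j$, and start with $W=U$. To \emph{inspect} a point means to reveal whether it is in $Q$, and to delete it from $W$ if it is not. Repeat the following.
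\begin{enumerate}
\item If $Z(W)\setminus Z(U)$ contains an uninspected point, inspect one.
\item Otherwise inspect $z_j(W)$ and an anchor for it in $Z(W)$. Stop if both are in $Q$.
\end{enumerate}
Every step but the last inspects a new point, so the process ends. Let $R_j$ be the deleted set, which is disjoint from $Q$, and let $D=|R_j\cap Z(U)|$.

In a step of type 2, each of the two points is either known to be in $Q$ or is an uninspected point of $Z(U)$. Such a step is therefore final with conditional probability at least $\theta^2$, and so $\E D\le2\theta^{-2}$. Steps of type 2 delete a mass of at most $D/(\theta d)$.

A point found to be in $Q$ in a step of type 1 stays in $Z(W)$ to the end, by (S1). So do all undeleted points of $Z(U)$. By \eqref{nogrow}, at most $D$ steps of type 1 find a point of $Q$. When such a step inspects $x$, it finds a point of $Q$ with conditional probability $q_x$, and its expected deleted mass is at most $q_x/(\theta d)$. Summing, steps of type 1 delete an expected mass of at most $\E D/(\theta d)$. Altogether,
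\[
\E\mu(R_j)\le4/(\theta^3d)=2^{14}/d .
\]

Run this process for every $j$, with the same $Q$. Call $j$ \emph{costly} if $\mu(R_j)>2^{17}/d$; this has probability at most $1/8$. For some outcome, $|Q|$ plus the number of costly indices is at most $3d/8+1<d/2$. There are then more than $|Q|$ pairwise inequivalent indices which are not costly. Two of them, $i$ and $j$, end with the same point $z_i(U\setminus R_i)=z_j(U\setminus R_j)$ of $Q$. Both anchors lie in $Q$, so by (S2) the set $R=R_i\cup R_j$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
Work in the model of Theorem \ref{sel}. Put $d=k+1$ and transfer the selector to $[0,1]$ by a bijection. For samples of any size use the learner
\[
G(x_1,\dots,x_m)=\bigcup\{U:\ Z(U)\subseteq\{x_1,\dots,x_m\}\}.
\]
Its output is finite, contains the sample, and grows with the sample.

(i) By Ramsey's theorem there is $t$ such that every $d$-colouring of the $5$-subsets of a $t$-set has a monochromatic $6$-set. We claim that any $t$ points of $[0,1]$ contain a $5$-set $W$ whose middle point is not in $Z(W)$. Otherwise colour each $5$-set by an index selecting its middle point, and take a $6$-set $U$ of colour $j$. The point $x=z_j(U)$ has three points of $U$ on one side. Take a $5$-set $W\subseteq U$ containing these three, $x$ and its anchor. Then $z_j(W)=x$ is not the middle point of $W$, a contradiction.

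Thus among any $t$ observations, repeated or not, one lies in the output of $G$ on four others. By symmetry, the error on four observations satisfies $\E(1-V)\ge t^{-5}$. It follows that $\eps=\delta=1-t^{-5}/2$ works.

(ii) Let $\rho=2^{18}/d<\eps<1$, so that $d>8$. Take $n\ge k$ observations, with set of values $U$ and empirical measure $\mu$. There is $W\subseteq U$ with $\mu(W)\ge1-\rho$ and $|Z(W)|\le k$: take $W=U$ if $r(\emptyset,U)<d$, and otherwise apply Lemma \ref{collide}. Hence the output of $G$ on some $k$ of the observations misses at most $\rho n$ of the others.

For $k$ fixed indices, the probability that this happens although their output has error above $\eps$ is at most $\Pr(\mathrm{Bin}(n-k,\eps)\le\rho n)$. This is exponentially small in $n$. Fix $n$, depending only on $k$ and $\eps$, which makes it at most $\eta=\frac12\binom nk^{-1}$. With probability at least $1/2$, some $k$ of the observations then give error at most $\eps$. By symmetry $P^k(V\le\eps)\ge\eta$, and we take $\delta=1-\eta$.

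(iii) Let $L=\lceil2^{19}/\eps\rceil$ and $\beta=2^{-L-8}/(L+3)$, and assume $d\ge8(L+3)$. Let $U_n$ be the set of values of $n$ observations. We first show that, for $1\le n\le d/\eps$ and every $P$,
\begin{equation}\label{few}
\Pr\big(|Z(U_n)|>(1-\beta)d\big)\le(2n+1)e^{-\beta d/4}.
\end{equation}

Fix $2n$ observations, with empirical measure $\mu$, and keep each independently with probability $1/2$. A value \emph{survives} if one of its copies is kept, and \emph{dies} otherwise. We reveal the fates of some values in $T=\lfloor d/(8(L+3))\rfloor$ rounds, at most $L+3$ in each. Let $H$ be the set of values known to survive and $U$ the set of those not known to die. Throughout, $|H|\le d/8$.

If $r(H,U)<d/2$, declare the round successful. Otherwise take $i,j,R$ from Lemma \ref{collide}. The set $R$ accounts for at most $2n\cdot2^{18}/d\le L$ observations. Reveal the fates of $R$, of the point $z_i(U\setminus R)=z_j(U\setminus R)$, and of its two anchors. Call the round successful if all of $R$ dies and those other points survive. This has conditional probability at least $2^{-L-3}$. By (S2) it makes $i\sim j$, and so lowers $r(H,U)$.

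The number of successes dominates $\mathrm{Bin}(T,2^{-L-3})$, whose mean is at least $2\beta d$. By Chernoff's bound, there are at least $\beta d$ successes except with probability $e^{-\beta d/4}$. In that case the set $W$ of survivors has $|Z(W)|\le r(H,U)\le(1-\beta)d$. Now let the $2n$ observations be random, and condition on exactly $n$ being kept, an event of probability at least $1/(2n+1)$. This proves \eqref{few}.

To pass from \eqref{few} to the error, we refine the leave-one-out argument of \cite{BD}. Let $V_n$ be the error of $G$ on the first $n$ terms of an infinite sample, and let $v_n=\E V_n$. Both are nonincreasing in $n$. Put $m=\lfloor(1-\beta/2)d/\eps\rfloor$ and $s=\lfloor d^{1/3}\rfloor$. Among $n=m,m-s,\dots,m-(s-1)s$, choose one with $v_{n-s}-v_n\le1/s$.

Call $i\le n$ \emph{isolated} if $x_i$ is missed by the output of $G$ on the other $n-1$ observations. At most $|Z(U_n)|$ indices are isolated, since any subsample containing $Z(U_n)$ has an output containing $U_n$. Let $Y_0$ be the fraction of isolated indices among all $n$, and $Y_1$ their fraction among the last $s$. Let $Y_2$ be the fraction of the last $s$ observations missed by $G(x_1,\dots,x_{n-s})$. Then $Y_1\le Y_2$, and
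\[
\E|Y_1-Y_0|\le\frac1{2\sqrt s},\quad
\E(Y_2-Y_1)=v_{n-s}-v_{n-1}\le\frac1s,\quad
\E|V_{n-s}-Y_2|\le\frac1{2\sqrt s}.
\]
The first bound holds because, by exchangeability, $sY_1$ is hypergeometric given $Y_0$. The last holds because $sY_2$ is binomial given the first $n-s$ observations. Together with \eqref{few}, these show that
\[
V_m\le V_{n-s}\le\frac{(1-\beta)d}n+o(1)=\frac{1-\beta}{1-\beta/2}\,\eps+o(1)
\]
with probability tending to $1$ as $d\to\infty$, uniformly in $P$. So for $k\ge k_0(\eps,\delta)$ the sample complexity is at most $m\le(1-\beta/3)k/\eps$. Finally, $\beta/3\ge e^{-C/\eps}$ for an absolute constant $C$.
\end{proof}

No model of ZFC allows a substantially larger saving.

\begin{theorem}\label{sharp}
Let $\eps\le1/2$ and $|\mathcal X|=\aleph_k$, with $k$ large in terms of $\eps$ and $\delta$. Then
\[
m_{\mathcal X}(\eps,\delta)\ge\big(1-e^{-1/(2\eps)}\big)\,k/\eps .
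\]
\end{theorem}

\begin{proof}
Put $d=k+1$, $\lambda=(1-e^{-1/(2\eps)})/\eps$ and $m=\lfloor\lambda k\rfloor$. Consider the pattern on $I=\{1,\dots,d\}^2$ in which $\prec_t$ begins with $(t,1),\dots,(t,d)$ and $a_t=1$, for $t\le d$. Given an $m$-learner, obtain $P$ from Theorem \ref{free}(a) as in Section \ref{main}.

The index $(t,l)$ is exposed if none of $(t,1),\dots,(t,l)$ is sampled, an event of probability $(1-l/d^2)^m$. The error is at least the average $Y$ of the indicators of these events. Events with different $t$ have nonpositive covariance, so $\mathrm{Var}\,Y\le1/d$. As $k\to\infty$ we have $\E Y\to(1-e^{-\lambda})/\lambda$, which exceeds $\eps$ because $\lambda>1/(2\eps)$. The learner thus fails with probability tending to $1$.
\end{proof}

\section{Discussion and conclusions}

We return to bounded supports. The decision procedure of \cite{Ga} on a fixed finite domain is unaffected by our results. Its extension to arbitrary domains examines each possible support separately, but a learner has to serve all supports at once. For EMX this makes a difference.

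\begin{corollary}
Assume that ZFC is consistent.
\begin{enumerate}
\item[(i)] Each of the statements $m^{(60)}_{[0,1]}(1/3,1/3)\le7$ and $m^{(3)}_{[0,1]}(1/4,15/16)\le2$ is equivalent to CH.
\item[(ii)] For every sufficiently large $k$ there is $N$ such that the theory $\mathrm{ZFC}+2^{\aleph_0}=\aleph_k$ does not determine $m^{(N)}_{[0,1]}(1/3,1/3)$, even up to an additive error $ck$. Here $c>0$ is an absolute constant.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Under CH both statements follow from Theorem \ref{exact}(i), since $B_1(7,1/3)<1/3$ and $B_1(2,1/4)=15/16$. If CH fails, $[0,1]$ has a subset of size $\aleph_2$. By \eqref{lower} with $N=60$, every $7$-learner then fails with probability at least $B_2(7,2/5)>0.41$ for some $P$ with $60$ atoms. For the second statement, apply Theorem \ref{free}(a) to a $3$-set with three orders having distinct first elements and $a_t=1$; this is Kuratowski's free set theorem. Every $2$-learner has error at least $1/3$ on the resulting triple.

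(ii) In the random real model the value is $w_k(1/3,1/3)\sim3k$ for $N\ge N_0$. In the model of Theorem \ref{indep} it is at most $3(1-e^{-3C})k$ for every $N$.
\end{proof}

In summary, the exact sample complexity of EMX on $\aleph_k$ is given by a binomial tail for $k\le3$, and is not determined by ZFC for any $k\ge4$. The values of $\eps$ for which the formula is provable for all $\delta$ include those below $4/(k+2)$ and exclude those above $2^{18}/(k+1)$. For fixed $\eps\le1/2$ and large $k$, the undetermined fraction of the sample is $e^{-\Theta(1/\eps)}$. We have not identified the best constants in these last two statements. In particular, we do not know whether the threshold is asymptotic to $4/k$.

\end{document}
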